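\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of exact low-rank recovery via\\
transformed affine matrix rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine matrix rank minimization asks for a matrix of least rank among the solutions of a linear system. Cui, Peng and Li replaced the rank by the sum of the fraction function $at/(at+1)$ over the singular values. Their main theorem says that, under a restricted isometry condition, the two problems have the same solution for all $a$ in an interval $(1,a^{\ast})$. In this paper, a short proof of that theorem is given, starting from the singular value decomposition alone. Earlier proofs decompose the recovery error, and so they need a matrix inequality for concave functions of singular values. We decompose the competing matrix instead, and the penalty then enters only through a scalar identity. The proof works for every $a>0$, under a condition that is weaker than the original one by a factor of two.
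\end{abstract}

\section{Introduction}\label{sec1}

Given a linear map $\A:\R^{m\times n}\to\R^{d}$ with $m\le n$ and a vector $b\in\R^{d}$, the affine matrix rank minimization (AMRM) problem reads
\begin{equation}\label{amrm}
(\mathrm{AMRM})\qquad \min_{X\in\R^{m\times n}}\ \rank(X)\quad \text{s.t.}\quad \A(X)=b.
\end{equation}
It models tasks in control, Euclidean embedding and collaborative filtering, it contains matrix completion, and it is NP-hard in general \cite{CR,RFP}. Its standard convex relaxation uses the nuclear norm $\|X\|_{\ast}$, the sum of the singular values $\sigma_i(X)$:
\begin{equation}\label{namrm}
(\mathrm{NAMRM})\qquad \min_{X\in\R^{m\times n}}\ \|X\|_{\ast}\quad \text{s.t.}\quad \A(X)=b.
\end{equation}
Recht, Fazel and Parrilo \cite{RFP} showed that this relaxation is exact under a restricted isometry property (RIP). Their proof adapts the block argument of Cand\`es, Romberg and Tao \cite{CRT} for sparse vectors.

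Cui, Peng and Li \cite{CPL} studied the non-convex penalty
\begin{equation}\label{pen}
P_a(X)=\sum_{i=1}^{m}\rho_a(\sigma_i(X)),\qquad \rho_a(t)=\frac{at}{at+1}\quad(a>0,\ t\ge0),
\end{equation}
which tends to $\rank(X)$ as $a\to\infty$, and the transformed problem
\begin{equation}\label{tramrm}
(\mathrm{TrAMRM})\qquad \min_{X\in\R^{m\times n}}\ P_a(X)\quad \text{s.t.}\quad \A(X)=b.
\end{equation}
Their main result \cite[Theorem 3]{CPL} gives an RIP condition under which a solution $X^{\ast}$ of (TrAMRM) equals a solution $X_0$ of (AMRM), provided that $1<a<a^{\ast}$ for a certain $a^{\ast}>1$. Their argument splits the error $X^{\ast}-X_0$ as in \cite{RFP}, applies an additivity lemma and the triangle inequality for $P_a$, and rescales the error before using the block argument. A similar rescaling appears in the work of Zhang and Xin \cite{ZX} on vectors. The triangle inequality for $P_a$, which is used in \cite{CPL} without proof, is a theorem of Rotfel'd (see \cite{Tho}).

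The shortest earlier route to this result that we know passes through a null space condition. Oymak, Mohan, Fazel and Hassibi \cite[Section VI]{OMFH} derived such a condition from Weyl's inequalities and a strengthened Rotfel'd inequality \cite{Uch}. They treat the penalty $t^p$, but their reasoning also applies to $\rho_a$. The sharp null space condition follows from the concave Mirsky inequality
\[
\sum_i\big|f(\sigma_i(X))-f(\sigma_i(Y))\big|\le\sum_i f(\sigma_i(X-Y))
\qquad(f\ge0\text{ concave},\ f(0)=0),
\]
for which see Yue and So \cite{YS}, Audenaert \cite{Aud}, and the simpler proof of Foucart \cite{Fou}. One then compares the condition for $\rho_a$ with the one for the nuclear norm, as Gribonval and Nielsen \cite{GN} did for vectors, and verifies the latter by the block argument. In particular, it is known that (TrAMRM) recovers all matrices up to a given rank, for every $a>0$, whenever (NAMRM) does \cite{MBS}.

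All of these arguments turn the inequality $P_a(X^{\ast})\le P_a(X_0)$ into a statement about the error $X^{\ast}-X_0$. This is the step that requires a matrix inequality for concave functions, and in this paper we remove it. We apply the block argument to the singular value decomposition of $X^{\ast}$ itself. It then suffices to bound the small singular values of $X^{\ast}$, and those appear directly in $P_a(X^{\ast})$. No triangle inequality for $P_a$, subspace splitting, rescaling or null space condition is needed. The only singular value inequality we use is the classical one for the Frobenius norm, and its few lines of proof are included. The contribution is the proof: the wider range of $a$ and the better constant that come with it also follow from the works above.

Section \ref{sec2} fixes the notation and proves two lemmas. Section \ref{sec3} proves the equivalence of (TrAMRM) and (AMRM), and Section \ref{sec4} concludes.

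\section{Preliminaries}\label{sec2}

This section contains everything that the proof of the main theorem uses.

\subsection{Some notation}

We write $\langle X,Y\rangle=\operatorname{tr}(Y^{\top}X)$ and $\|X\|_F^2=\langle X,X\rangle$. A singular value decomposition (SVD) of $X\in\R^{m\times n}$ is an expansion
\[
X=\sum_{i=1}^{m}\sigma_i(X)\,u_iv_i^{\top},\qquad \sigma_1(X)\ge\dots\ge\sigma_m(X)\ge0,
\]
with orthonormal $u_i\in\R^m$ and orthonormal $v_i\in\R^n$. Thus $\|X\|_F^2=\sum_i\sigma_i(X)^2$. For $i>m$ we set $\sigma_i(X)=0$ and read the $i$-th term of the SVD as zero.

\subsection{Two useful lemmas}

The first lemma is the only place where the penalty is used. It is a statement about two non-increasing sequences of numbers, in the spirit of the comparison in \cite{GN}.

\begin{lemma}\label{lem1}
Let $a>0$, $\rank(X_0)=T\ge1$ and $P_a(X)\le P_a(X_0)$. Then
\begin{equation}\label{tail}
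\sum_{i>T}\sigma_i(X)\le\sum_{i\le T}|\sigma_i(X)-\sigma_i(X_0)|.
\end{equation}
\end{lemma}

\begin{proof}
Put $x_i=\sigma_i(X)$ and $y_i=\sigma_i(X_0)$. We have
\[
\rho_a(x_i)-\rho_a(y_i)=w_i(x_i-y_i),\qquad w_i=\frac{a}{(ax_i+1)(ay_i+1)},
\]
and $0<w_1\le w_2\le\cdots$ because both sequences are non-increasing. The hypothesis says that $\sum_i w_i(x_i-y_i)\le0$, and $y_i=0$ for $i>T$. Hence
\[
w_T\sum_{i>T}x_i\le\sum_{i>T}w_ix_i\le\sum_{i\le T}w_i(y_i-x_i)\le w_T\sum_{i\le T}|x_i-y_i|.\qedhere
\]
\end{proof}

The second lemma is the textbook inequality of von Neumann \cite{vN} and Mirsky \cite{Mir}. We recall a standard proof by summation by parts (cf.\ \cite{Gri}).

\begin{lemma}\label{lem2}
For all $Y,Z\in\R^{m\times n}$,
\begin{equation}\label{frob}
\sum_{i}\big(\sigma_i(Y)-\sigma_i(Z)\big)^2\le\|Y-Z\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $y_i=\sigma_i(Y)$ and $z_i=\sigma_i(Z)$. After expanding the squares, the claim is $\langle Y,Z\rangle\le\sum_i y_iz_i$. An SVD of $Y$ gives $Y=\sum_{k=1}^m(y_k-y_{k+1})E_k$ with $E_k=\sum_{i\le k}u_iv_i^{\top}$. In the same way, $Z=\sum_{l=1}^m(z_l-z_{l+1})F_l$. Since $F_l$ has operator norm one, $\langle E_k,F_l\rangle=\sum_{i\le k}u_i^{\top}F_lv_i\le k$, and by symmetry $\langle E_k,F_l\rangle\le l$. Therefore
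\begin{align*}
\langle Y,Z\rangle&\le\sum_{k,l}(y_k-y_{k+1})(z_l-z_{l+1})\min(k,l)\\
&=\sum_i\sum_{k,l\ge i}(y_k-y_{k+1})(z_l-z_{l+1})=\sum_i y_iz_i.\qedhere
\end{align*}
\end{proof}

\section{Equivalence of the problems (TrAMRM) and (AMRM)}\label{sec3}

In this section, we recall the restricted isometry constants and prove the main theorem.

\begin{definition}[see \cite{RFP,CPL}]\label{def1}
For an integer $r\ge1$, let $\delta_r=\delta_r(\A)$ be the least $\delta\ge0$ such that
\[
(1-\delta)\|X\|_F^2\le\|\A(X)\|_2^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\rank(X)\le r.
\]
\end{definition}

If $b=0$, the zero matrix is the only solution of either problem. So we may assume that the minimum rank is positive.

\begin{theorem}\label{thm1}
Let $X_0$ be an optimal solution of (AMRM), with $\rank(X_0)=T\ge1$. Suppose that for some integer $K\ge1$,
\begin{equation}\label{cond}
K(1-\delta_{2T+K})>T(1+\delta_K).
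\end{equation}
Then, for every $a>0$, $X_0$ is the unique optimal solution of (TrAMRM).
\end{theorem}

\begin{proof}
Let $\A(X)=b$ and $P_a(X)\le P_a(X_0)$. We must show that $X=X_0$. Take an SVD $X=\sum_i x_iu_iv_i^{\top}$, cut the indices $i>T$ into consecutive blocks $I_1,I_2,\dots$ of length $K$, and set
\[
Z=\sum_{i\le T+K}x_iu_iv_i^{\top},\qquad B_j=\sum_{i\in I_j}x_iu_iv_i^{\top},\qquad\text{so that}\qquad X=Z+\sum_{j\ge2}B_j.
\]
For $j\ge2$, each $x_i$ with $i\in I_j$ is at most the average over $I_{j-1}$, so $\sqrt K\,\|B_j\|_F\le\sum_{i\in I_{j-1}}x_i$. Also, $\sigma_i(Z)=x_i$ for $i\le T$. By Lemma \ref{lem1}, the Cauchy--Schwarz inequality and Lemma \ref{lem2},
\begin{equation}\label{key}
\sqrt K\sum_{j\ge2}\|B_j\|_F\le\sum_{i>T}x_i\le\sum_{i\le T}|\sigma_i(Z)-\sigma_i(X_0)|\le\sqrt T\,\|Z-X_0\|_F.
\end{equation}
Now $\A(Z-X_0)=-\sum_{j\ge2}\A(B_j)$, where $\rank(Z-X_0)\le2T+K$ and $\rank(B_j)\le K$. Since \eqref{cond} forces $\delta_{2T+K}<1$, Definition \ref{def1} and \eqref{key} give
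\begin{equation}\label{rip}
\begin{aligned}
\sqrt{1-\delta_{2T+K}}\,\|Z-X_0\|_F\le\|\A(Z-X_0)\|_2
&\le\sqrt{1+\delta_K}\sum_{j\ge2}\|B_j\|_F\\
&\le\sqrt{\tfrac TK(1+\delta_K)}\,\|Z-X_0\|_F.
\end{aligned}
\end{equation}
By \eqref{cond}, this is possible only if $Z=X_0$. Then \eqref{key} shows that $B_j=0$ for all $j\ge2$, and so $X=X_0$.
\end{proof}

The main theorem of Cui, Peng and Li is a special case.

\begin{corollary}[{\cite[Theorem 3]{CPL}}]\label{cor1}
Let $X_0$ be an optimal solution of (AMRM), with $\rank(X_0)=T\geq 1$, and suppose that some integer $K>2T$ satisfies
\begin{equation}\label{orig}
\frac{K}{2T}(1-\delta_{2T+K})-(1+\delta_K)>0.
\end{equation}
Then there is $a^{\ast}>1$ such that, for $1<a<a^{\ast}$, every optimal solution $X^{\ast}$ of (TrAMRM) equals $X_0$.
\end{corollary}

\begin{proof}
Condition \eqref{orig} implies \eqref{cond}. By Theorem \ref{thm1}, every $a^{\ast}>1$ has the stated property, including the value chosen in \cite{CPL}.
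\end{proof}

\begin{corollary}\label{cor2}
Let $X_0$ be an optimal solution of (AMRM), with $\rank(X_0)=T\ge1$. If $\delta_{5T}<1/2$, then $X_0$ is the unique optimal solution of (TrAMRM) for every $a>0$.
\end{corollary}

\begin{proof}
We have $3(1-\delta_{5T})>3/2>1+\delta_{5T}\ge1+\delta_{3T}$, which is \eqref{cond} with $K=3T$.
\end{proof}

For comparison, \cite[Corollary 3]{CPL} requires $a>1$ and $\delta_{5T}<(3-2a^2)/(3+2a^2)$, a bound below $1/5$. The constant $1/2$ is not optimal. Longer arguments give a better one, by combining \cite{MBS} with the sharp nuclear norm bounds of Cai and Zhang \cite{CZ}.

\begin{remark}\label{rem1}
Theorem \ref{thm1} remains true when $\rho_a$ is replaced by any concave $f$ on $[0,\infty)$ with $f(0)=0$ and $f(t)>0$ for $t>0$. Only Lemma \ref{lem1} has to be checked, and we keep the notation of its proof. If $x_{T+1}=0$, then \eqref{tail} is trivial. Otherwise put $c=f(x_{T+1})/x_{T+1}>0$. The function $f$ is non-decreasing, it is at least $ct$ on $[0,x_{T+1}]$, and its chords to the right of $x_{T+1}$ have slope at most $c$. Hence
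\[
c\sum_{i>T}x_i\le\sum_{i>T}f(x_i)\le\sum_{i\le T}\big(f(y_i)-f(x_i)\big)\le c\sum_{i\le T}|x_i-y_i|.
\]
\end{remark}

\section{Conclusions}\label{sec4}

We have given a self-contained proof that (TrAMRM) and (AMRM) have the same solution under the condition of \cite{CPL}, for every $a>0$. The proof truncates the competing matrix rather than the error. This reduces the role of the non-convex penalty to a comparison of two sequences of numbers, after which the theorem follows from the two chains of inequalities \eqref{key} and \eqref{rip}.

\end{document}
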